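# Optimal Regret–Switching Trade-offs for Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear Markov decision processes with adversarial initial states, where the agent may change its deterministic policy only a few times. Let $d$ be the feature dimension, $H$ the episode length and $T$ the number of interactions. The best known algorithms reach the minimax regret $\tilde O(dH\sqrt T)$, for large $T$, with $O(dH\log T)$ policy switches. We show that $H$ need not multiply $\log T$: an efficient algorithm reaches the same regret with $O(d\log T+d^2H\log(dH\log T))$ switches. More generally, the number of switches needed for regret $T^{1/2+\epsilon+o(1)}$, with $0<\epsilon\le1/4$, is
$$\Theta\Big(\frac d\epsilon+d^2H\log\Big(1+\frac1{d\epsilon}\Big)\Big).$$
This settles a problem posed by Wang, Zhou and Gu (2021). For a large switching budget $B$, it lowers their regret exponent from $\frac12+\frac{dH}{2B}$ to $\frac12+(1+o(1))\frac d{2B}$. For learning with $B$ pre-determined batches, we obtain regret $\tilde O(dH\sqrt T+dHT/B+d^6H^5)$, whose first two terms match their lower bound.

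## 1 Introduction

In many applications of reinforcement learning (RL), collecting data is cheap but deploying a new policy is expensive. One then wants to know how much regret a given number of deployments forces. We consider this question for linear Markov decision processes (MDPs) (Jin et al., 2020).

Wang, Zhou and Gu (2021) studied two models, both with arbitrary initial states. In the *batch learning model*, the policy may change only on a grid of $B$ episodes fixed in advance, and they proved a regret bound of $\tilde O(\sqrt{d^3H^3T}+dHT/B)$. In the *rare policy switch model*, the agent chooses when to spend its $B$ switches, and they proved a bound of
$$\tilde O\Big(\sqrt{d^3H^3T\,[1+T/(dH)]^{dH/B}}\Big).\tag{1.1}$$
They left open a lower bound for the second model that depends on $B$. He et al. (2023) later obtained the minimax regret $\tilde O(dH\sqrt T)$, for large $T$, with $O(dH\log T)$ switches.

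These switching bounds charge each switch to the growth of one of $H$ covariance matrices, and allow each log-determinant to grow by $d\log T$. The known lower bounds for $\sqrt T$ regret are smaller: $\Omega(d\log T/\log(d\log T))$ for linear contextual bandits (Ruan et al., 2021) and $\Omega(dH\log\log T)$ for linear MDPs (Qiao and Wang, 2023). We show that the trade-off is governed by the function
$$\Psi(L)=dL+d^2H\log(1+L/d).$$

Our contributions are the following.

- For the *rare policy switch model*, we give an algorithm with regret $\tilde O(dH\,T^{1/2+1/(2L)})$ and $O(\Psi(L))$ switches, for any $L>1$ and large $T$ (Theorem 5.1). The bound (1.1) needs $dHL$ switches for this exponent. At the minimax rate, our algorithm makes $O(\min\{dH\log T,\ d\log T+d^2H\log(dH\log T)\})$ switches.
- We prove that $\Omega(\Psi(L))$ switches are necessary (Theorem 5.2). This determines the optimal budget up to an absolute constant, jointly in $d$, $H$ and the regret exponent (Corollary 5.3).
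- For the *batch learning model*, the same estimates remove the factor $\sqrt{dH}$ between the upper and lower bounds of Wang et al. (2021) (Theorem 4.1).

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 treat the two models, and Section 6 concludes. All proofs are in the appendices.

**Notation** We write $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The truncation of $x$ to $[a,b]$ is $[x]_{[a,b]}$. Given a confidence level $\delta\in(0,1)$, let $\iota=\log(16dT/\delta)$. The symbols $O,\Omega,\Theta$ hide absolute constants, and $\tilde O$ also hides powers of $\iota$.

## 2 Related Works

**Reinforcement Learning with Linear Function Approximation** Jin et al. (2020) introduced LSVI-UCB, and Zhou et al. (2021) proved the lower bound $\Omega(dH\sqrt T)$. This rate was attained by He et al. (2023) and Agarwal et al. (2023); see also Hu et al. (2022). Zhao et al. (2026) reduced the lower-order term to $d^5H^4$, which is smaller than ours.

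Our planning step adapts LSVI-UCB++ of He et al. (2023). The variance weights, the monotone optimistic values, the pessimistic values and the outline of the confidence analysis come from that work, which builds on Azar et al. (2017) and Zhou and Gu (2022). Using one optimistic value to bound the uncertainty of all policies is an idea from reward-free exploration (Wang et al., 2020).

**Online Learning with Limited Adaptivity** The determinant rule of Abbasi-Yadkori et al. (2011) underlies the $O(dH\log T)$ bounds of Wang et al. (2021), Gao et al. (2021) and He et al. (2023). Zhao et al. (2024) instead switch when a sum of squared uncertainties crosses a threshold, and obtain $\tilde O(dH)$ switches. Doubly logarithmic switching is possible in multi-armed bandits (Cesa-Bianchi et al., 2013) and in tabular MDPs with a fixed initial state (Qiao et al., 2022).

Our lower bound uses three known devices. These are doubly exponential time windows (Perchet et al., 2016; Simchi-Levi and Xu, 2019), features of geometrically increasing scale (Ruan et al., 2021), and the embedding of $\Theta(dH)$ arms in a linear MDP (Qiao and Wang, 2023). The term of order $d^2H$ arises from carrying $\Theta(d)$ different scales through the transitions.

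## 3 Preliminaries

### 3.1 Markov Decision Processes

An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ and transition kernels $\mathbb P_h$, for $h\in[H]$. None of these changes between episodes. As in Wang et al. (2021), a policy is a sequence of maps $\pi_h:\mathcal S\to\mathcal A$.

Write $[\mathbb P_hf](s,a)$ and $[\mathbb V_hf](s,a)$ for the mean and variance of $f(s')$ when $s'\sim\mathbb P_h(\cdot|s,a)$. The values of $\pi$ are defined by $V^\pi_{H+1}=0$, $Q^\pi_h=r_h+\mathbb P_hV^\pi_{h+1}$ and $V^\pi_h(s)=Q^\pi_h(s,\pi_h(s))$. The optimal values are $V^*_h$ and $Q^*_h$.

In episode $k\in[K]$ the agent selects a policy $\pi^k$. An adversary who sees the history selects $s_1^k$, and the agent observes the resulting states, actions and rewards. Let $\mathcal F_k$ be the history up to and including $s_1^k$. With $T=KH$,
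$$\mathrm{Regret}(T)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

### 3.2 Linear Function Approximation

**Definition 3.1** (Jin et al., 2020). An MDP is *linear* if
$$\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle$$
for a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, unknown vector-valued measures $\mu_h$ and unknown vectors $\theta_h$. We use the usual normalization: $\|\phi\|_2\le1$, $\|\theta_h\|_2\le\sqrt d$, and $\|\int f\,d\mu_h\|_2\le\sqrt d$ whenever $|f|\le1$.

We abbreviate $\phi_h^k=\phi(s_h^k,a_h^k)$.

### 3.3 Models for Limited Adaptivity

In the batch learning model, the agent announces episodes $1=t_1<\dots<t_B\le K$ at the start, and may adopt a new policy only at these episodes. In the rare policy switch model, the only constraint is
$$N_{\rm switch}:=\sum_{k=1}^{K-1}\mathbf 1\{\pi^k\ne\pi^{k+1}\}\le B.$$

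## 4 RL in the Batch Learning Model

### 4.1 Algorithm and Regret Analysis

Both of our algorithms divide the episodes into consecutive *epochs*. Epoch $j$ is a set $I_j$ of episodes that starts at $k_j$ and uses one policy $\pi^{(j)}$. The algorithms share the planning step below and differ only in when an epoch ends.

Let $\beta=15\sqrt{d\iota}$ and $\gamma=c\,d^{3/2}H\iota$, where $c$ is a sufficiently large absolute constant. Using the weights $\sigma_{t,h}^2$ defined in (4.2), put
$$\Lambda_h^k=H^{-2}\mathbf I+\sum_{t<k}\sigma_{t,h}^{-2}\phi_h^t(\phi_h^t)^\top,\qquad w_h^k(s,a)=\|\phi(s,a)\|_{(\Lambda_h^k)^{-1}}.$$
We call $w_{j,h}:=w_h^{k_j}$ the *width* in epoch $j$. The regression estimate of $\mathbb P_hf$ is
$$[\widehat{\mathbb P}_{j,h}f](s,a)=\phi(s,a)^\top(\Lambda_h^{k_j})^{-1}\sum_{t<k_j}\sigma_{t,h}^{-2}\phi_h^tf(s_{h+1}^t).$$
Define $\hat r_{j,h}$ in the same way, with $r_h(s_h^t,a_h^t)$ in place of $f(s_{h+1}^t)$.

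**Planning.** Set $Q_{0,h}\equiv2(H-h+1)$ and $V_{j,H+1}=\check V_{j,H+1}=0$. At the start of epoch $j$, compute for $h=H,\dots,1$
$$\begin{aligned}Q_{j,h}&=\min\big\{Q_{j-1,h},\ [\hat r_{j,h}+\widehat{\mathbb P}_{j,h}V_{j,h+1}+2\beta w_{j,h}]^+\big\},&V_{j,h}&=\max_aQ_{j,h}(\cdot,a),\\ \check Q_{j,h}&=[\hat r_{j,h}+\widehat{\mathbb P}_{j,h}\check V_{j,h+1}-\gamma w_{j,h}]_{[0,H]},&\check V_{j,h}&=\max_a\check Q_{j,h}(\cdot,a).\end{aligned}\tag{4.1}$$
The policy $\pi^{(j)}$ is greedy with respect to $Q_{j,h}$.

**Weights.** For $k\in I_j$, let $u_{k,h}=w_{j,h}(s_h^k,a_h^k)$ be the *delayed width*. Set
$$\sigma_{k,h}^2=H+\gamma^3u_{k,h}+\Big[\widehat{\mathbb P}V^2-[\widehat{\mathbb P}V]_{[0,2H]}^2+2\gamma^2\,\widehat{\mathbb P}(V-\check V)+3\gamma^3u_{k,h}\Big]^+.\tag{4.2}$$
Here $\widehat{\mathbb P}=\widehat{\mathbb P}_{j,h}$, $V=V_{j,h+1}$ and $\check V=\check V_{j,h+1}$, and the estimates are evaluated at $(s_h^k,a_h^k)$.

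The essential change from LSVI-UCB++ is that both the bonus and the truncation level are doubled. The values are therefore optimistic *with a margin*, which Section 5 exploits. The running time is polynomial in $d,H,K$ and $|\mathcal A|$.

Let $\Phi_k=\sum_h\log\det(H^2\Lambda_h^k)$.

> **Algorithm 1** (LSVI-Margin-Batch). Input: $B\le K$.
> 1. Set $t_b=1+\lfloor(b-1)K/B\rfloor$ for $b\in[B]$. Start epoch 1 and plan by (4.1).
> 2. Before episode $k$, let $j$ be the current epoch. If $k$ is a grid point and $\Phi_k>\Phi_{k_j}+\log2$, start a new epoch and plan by (4.1).
> 3. Play episode $k$ with the current policy, record the weights (4.2), and return to Step 2.

**Theorem 4.1.** For any linear MDP and any adversary, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)=\tilde O\big(dH\sqrt T+dHT/B+d^6H^5\big).$$

Wang et al. (2021) give the lower bound $\Omega(dH\sqrt T+dHT/B)$ for $B\ge(d-1)H/2$, so the first two terms are optimal up to logarithmic factors. Theorem 4.1 is a fairly direct combination of their count of bad batches with the techniques of He et al. (2023). The main new arguments are in the next section.

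## 5 RL in the Rare Policy Switch Model

### 5.1 Algorithm and Regret Analysis

A determinant rule switches whenever enough information has arrived, even if the old policy has cost almost nothing. Our rule waits until the delayed widths have accumulated to a significant amount. For a set $I$ of episodes, let
$$W(I)=\sum_{k\in I}\sum_{h=1}^Hu_{k,h},\qquad S(I)=\sum_{k\in I}\sum_{h=1}^H\sigma_{k,h}^2,$$
and put $\ell=1+\log K$.

> **Algorithm 2** (LSVI-Margin-RareSwitch). Input: $\eta\ge2$.
> 1. Start a new epoch, plan by (4.1), and set $I=\emptyset$.
> 2. Play the next episode with the current policy, record the weights (4.2), and add the episode to $I$.
> 3. If $W(I)\ge4\ell\sqrt{\eta\,(S(I)+K/d)}$, go to Step 1. Otherwise go to Step 2.

Our main result is the following.

**Theorem 5.1.** Let $\eta\ge2$ and $L=\log(1+T)/\log\eta$. Algorithm 2 always satisfies $N_{\rm switch}\le dHL$. Moreover, for any linear MDP and any adversary, with probability at least $1-\delta$,
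$$N_{\rm switch}\le dL+C_0\,d^2H\left[\log\Big(1+\frac Ld\Big)+\frac{\log(dH\iota)}{\log\eta}\right]$$
for an absolute constant $C_0$, and
$$\mathrm{Regret}(T)=\tilde O\big(dH\sqrt{\eta T}+\eta\,d^6H^5\big).$$

Taking $\eta=2$ and $\delta=1/T$ gives the minimax regret with the switching cost stated in the introduction. For $\eta\ge dH\iota$, the two switching bounds together give $N_{\rm switch}=O(\Psi(L))$: use the first when $L\le d$ and the second otherwise. A hard budget is enforced by freezing the policy once the budget is spent.

The proof separates the first stage from the others. At the first stage the adversary controls the features, which costs $dL$ switches. It reaches the later stages only through the transition $\mathbb P_1$.

Suppose the optimistic value is nearly exact at some second-stage state. Because of the margin, *every* near-optimal policy started there meets only small widths, so its samples can enlarge the determinants only a little. To force more switches, the adversary must steer the agent to other second-stage states. Since $\mathbb P_1$ has rank at most $d$, it can do so only $O(d)$ times on each level of a doubly exponential scale.

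### 5.2 Lower Bound

The next theorem shows that both terms of $\Psi$ are necessary.

**Theorem 5.2.** Let $d\ge7$, $H\ge2$ and $1\le L\le K$. Consider any algorithm, possibly choosing its policies at random, with $\mathbb E[N_{\rm switch}]\le\Psi(L)/400$ on every instance. There are a linear MDP and a fixed sequence of initial states on which
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{H}{512\,L^{3/2}}\,K^{\frac12+\frac1{2L}}.$$

Fix $d$ and $H$. Let $\mathfrak R(K,B)$ be the minimax expected regret with at most $B$ switches, over all linear MDPs and adversaries. Define the optimal excess exponent
$$\epsilon^*(B)=\limsup_{K\to\infty}\frac{\log\mathfrak R(K,B)}{\log K}-\frac12.$$

**Corollary 5.3.** Let $d\ge7$ and $H\ge2$.

(a) For $0<\epsilon\le1/4$, the least $B$ with $\epsilon^*(B)\le\epsilon$ is $\Theta(\Psi(1/\epsilon))$.

(b) $\displaystyle\frac{d-4}2\le\liminf_{B\to\infty}B\,\epsilon^*(B)\le\limsup_{B\to\infty}B\,\epsilon^*(B)\le\frac d2$.

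**Remark 5.4.** Inverting part (a) gives three regimes, whose boundaries hold up to constants.

| Budget $B$ | Optimal exponent $\epsilon^*(B)$ | Exponent in (1.1) |
|---|---|---|
| from $dH$ to $d^2H$ | $\Theta(dH/B)$ | $dH/(2B)$ |
| from $d^2H$ to $d^2H\log H$ | $\Theta(1/d)\cdot e^{-\Theta(B/(d^2H))}$ | $dH/(2B)$ |
| above $d^2H\log H$ | $\Theta(d/B)$ | $dH/(2B)$ |

Thus the exponent in (1.1) has the right order in the first regime, and is too large by a factor of order $H$ in the third.

**Remark 5.5.** Fix $d,H$ and let $T\to\infty$. With $\eta=\log T$ and $\delta=1/T$, Algorithm 2 has regret $\tilde O(dH\sqrt T)$ and makes $O(d\log T/\log\log T+d^2H\log\log T)$ switches. Every algorithm with regret $O(dH\sqrt T\log^aT)$ needs this many, up to a factor depending on $a$. To see this, apply Theorem 5.2 with $L=\log K/((2a+4)\log\log K)$.

## 6 Conclusions

We determined, up to an absolute constant, how many policy switches a given regret exponent requires in linear MDPs with adversarial initial states. The same algorithm attains the minimax regret with a switching cost whose leading term in $T$ is free of $H$.

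Two questions remain. Our lower bound concerns deterministic policies, and stochastic policies may need fewer switches. Also, we do not know whether the term $d^2H\log(dH\iota)/\log\eta$ in Theorem 5.1 is needed when $\eta$ is small.

## Appendix A. Proof of Theorem 4.1

Throughout, $C$ denotes absolute constants that do not depend on $c$, and $c$ is taken large relative to them. In particular $\gamma\ge3\beta$ and $\gamma\ge3H$. Since $\Lambda_h^k\succeq H^{-2}\mathbf I$ and $\sigma_{k,h}^2\ge H$, we always have
$$w_h^k\le H,\qquad0\le\log\det(H^2\Lambda_h^k)\le d\log(1+T)\qquad(k\le K+1).\tag{A.1}$$

The lemmas of this appendix hold for any rule that ends epochs on the basis of the history and always uses at most
$$J:=1+dH\log_2(1+T)=O(dH\iota)$$
epochs. Algorithm 1 is such a rule by (A.1). Define the expected future width
$$Y_{j,h}(s)=\mathbb E_{\pi^{(j)}}\Big[\sum_{h'=h}^Hw_{j,h'}(s_{h'},a_{h'})\,\Big|\,s_h=s\Big]\le H^2,$$
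and let $\bar Y_k=Y_{j,1}(s_1^k)$ for $k\in I_j$.

The first lemma describes the planning step. Part (b) is where the margin is used.

**Lemma A.1.** On an event $\mathcal E$ of probability at least $1-\delta/2$, the following hold for all $j,h,s$.

(a) $V_h^*(s)\le V_{j,h}(s)\le V_h^{\pi^{(j)}}(s)+3\beta Y_{j,h}(s)$.

(b) For every policy $\pi$,
$$\mathbb E_\pi\Big[\sum_{h'=h}^H\min\{1,w_{j,h'}(s_{h'},a_{h'})\}\,\Big|\,s_h=s\Big]\le V_{j,h}(s)-V_h^\pi(s).$$

(c) For $k\in I_j$,
$$\sigma_{k,h}^2\le H+[\mathbb V_hV_{h+1}^{\pi^{(j)}}](s_h^k,a_h^k)+7\gamma^3Y_{j,h}(s_h^k)\le9\gamma^3H^2.$$

The second lemma turns a bound on the delayed widths into a regret bound.

**Lemma A.2.** Let $\mathcal K\subseteq[K]$ be a random set with $\{k\in\mathcal K\}\in\mathcal F_k$. On $\mathcal E$, outside a further event of probability $\delta/4$, the following hold.

(a) For every interval $I\subseteq[K]$, $\ \sum_{k\in I\cap\mathcal K}\bar Y_k\le2W(I\cap\mathcal K)+CH^2\iota$.

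(b) Suppose $\kappa\ge1$ and $W(\mathcal K)\le\sqrt{\kappa dH(S(\mathcal K)+H^2K)}+\kappa dH^3$. Then the episodes in $\mathcal K$ contribute regret $\tilde O(dH\sqrt{\kappa T}+\kappa d^6H^5)$.

**Proof of Theorem 4.1.** Let $\mathcal K$ contain the episodes $k\in I_j$ with $\Phi_k\le\Phi_{k_j}+\log2$, over all $j$. Once an episode lies outside $\mathcal K$, its epoch ends with the current batch. So at most $J\lceil K/B\rceil$ episodes lie outside $\mathcal K$, and they contribute regret $O(dHT\iota/B)$.

For $k\in\mathcal K\cap I_j$, the eigenvalues of $(\Lambda_h^{k_j})^{-1}\Lambda_h^k$ are at least 1 and their product is at most 2. Hence $u_{k,h}^2/\sigma_{k,h}^2\le2x_{k,h}$, where $x_{k,h}=w_h^k(s_h^k,a_h^k)^2/\sigma_{k,h}^2$.

By (4.2), $x_{k,h}\le u_{k,h}/\gamma^3\le1$. The matrix determinant lemma then gives
$$\sum_{k,h}x_{k,h}\le2\sum_{k,h}\log(1+x_{k,h})=2\Phi_{K+1}\le2dH\iota.$$
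By Cauchy–Schwarz, $W(\mathcal K)\le\sqrt{4dH\iota\,S(\mathcal K)}$. Apply Lemma A.2(b) with $\kappa=4\iota$. ∎

### A.1 Concentration Inequalities

We use two standard tools and include their proofs. The second is a simple variant of the Bernstein bound of Zhou and Gu (2022).

**Lemma A.3.** Let $X_k\in[0,X_{\max}]$ be $\mathcal F_{k+1}$-measurable, and let $\bar X_k=\mathbb E[X_k|\mathcal F_k]$. With probability at least $1-\delta'$, every interval $I\subseteq[K]$ satisfies
$$\sum_{k\in I}X_k\le2\sum_{k\in I}\bar X_k+2X_{\max}\log(2K^2/\delta'),$$
as well as the same inequality with $X_k$ and $\bar X_k$ exchanged.

*Proof.* Rescale so that $X_{\max}=1$. Convexity gives $\mathbb E[e^{X_k}|\mathcal F_k]\le e^{2\bar X_k}$ and $\mathbb E[e^{-X_k}|\mathcal F_k]\le e^{-\bar X_k/2}$. Apply Markov's inequality to the two resulting supermartingales, and take a union bound over intervals. ∎

**Lemma A.4.** Fix $h$ and $v,y>0$, and put $x=2d\iota+y$. Let $\xi_t$ be determined by the history up to $s_{h+1}^t$, with $|\xi_t|\le3H$. Suppose that, given the history up to $(s_h^t,a_h^t)$, it has mean zero and variance at most $v^2\sigma_{t,h}^2$. With probability at least $1-e^{-y}$, for all $k$,
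$$\Big\|\sum_{t<k}\sigma_{t,h}^{-2}\phi_h^t\xi_t\Big\|_{(\Lambda_h^k)^{-1}}\le v\sqrt{8x}+6Hx/\gamma^3+1.$$

*Proof.* Take a $1/(3T)$-net of the Euclidean ball of radius $H$, with at most $e^{2d\iota}$ points. For each net point $z'$, consider
$$\sigma_{t,h}^{-2}\langle z',\phi_h^t\rangle\,\xi_t\,\mathbf 1\{\|z'\|_{\Lambda_h^{t+1}}\le2\}.$$
The indicator is known before $s_{h+1}^t$ is drawn, so these are martingale differences. Their conditional variances sum to at most $4v^2$. Each is at most $6H/\gamma^3$ in absolute value, because $\sigma_{t,h}^2\ge\gamma^3u_{t,h}\ge\gamma^3\|\phi_h^t\|_{(\Lambda_h^t)^{-1}}$.

By Freedman's inequality (1975), all partial sums are at most $v\sqrt{8x}+6Hx/\gamma^3$, except with probability $e^{-x}$. Take a union bound over the net.

The norm in the statement equals $\sum_{t<k}\sigma_{t,h}^{-2}\langle z,\phi_h^t\rangle\xi_t$ for some $z$ with $\|z\|_{\Lambda_h^k}\le1$, and hence $\|z\|_2\le H$. The nearest net point $z'$ has $\|z'\|_{\Lambda_h^k}\le2$, so its indicators equal 1 for $t<k$. Replacing $z$ by $z'$ changes the sum by at most 1. ∎

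### A.2 Proof of Lemma A.1

**Step 1: covering.** Each $V_{j,h}$ and $\check V_{j,h}$ is built by minima, maxima and truncations from at most $J$ functions of the form $\langle\phi,z\rangle+b\|\phi\|_A$. Here $b\in\{2\beta,-\gamma\}$, $\|z\|_2\le3H^2K$ and $0\preceq A\preceq H^2\mathbf I$.

Discretize $z$ and $A$, using $|\|\phi\|_A-\|\phi\|_{A'}|\le\|A-A'\|_2^{1/2}$. This gives a fixed finite set $\mathcal N$ of functions $\mathcal S\to[0,2H]$ that approximates every possible $V_{j,h}$, $\check V_{j,h}$ and $V_{j,h}^2/(2H)$ uniformly within $1/(\gamma T)$. Its size satisfies
$$\log|\mathcal N|\le CJd^2\log(\gamma T)\le Cd^3H\iota^2\log c.$$
Put $y_0=\iota+\log|\mathcal N|$. For large $c$ we have $H(2d\iota+y_0)\le\gamma^2/1000$.

**Step 2: the event $\mathcal E$.** Let $\xi_t(f)=f(s_{h+1}^t)-[\mathbb P_hf](s_h^t,a_h^t)$. For each $h$ and $f\in\mathcal N$, apply Lemma A.4 to the following sequences. The variances in the indicators are evaluated at $(s_h^t,a_h^t)$.

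| | Sequence | $v$ | $y$ | Resulting bound |
|---|---|---|---|---|
| (i) | $\xi_t(f)$ | $\sqrt H$ | $y_0$ | $\gamma/10+2$ |
| (ii) | $\xi_t(V_{h+1}^*)\,\mathbf 1\{\mathbb V_hV_{h+1}^*\le\sigma_{t,h}^2\}$ | $1$ | $\iota$ | $5\sqrt{d\iota}+2$ |
| (iii) | $\xi_t(f-V_{h+1}^*)\,\mathbf 1\{\mathbb V_h(f-V_{h+1}^*)\le6H\sigma_{t,h}^2/\gamma^2\}$ | $\sqrt{6H}/\gamma$ | $y_0$ | $3$ |

Let $\mathcal E$ be the event that all these bounds hold. It fails with probability at most $3He^{-\iota}\le\delta/2$.

For any $g:\mathcal S\to[0,2H]$, the identity $\mathbb P_hg=\langle\phi,\int g\,d\mu_h\rangle$ gives the usual ridge regression bound
$$|(\widehat{\mathbb P}_{j,h}-\mathbb P_h)g|\le w_{j,h}\Big(\Big\|\sum_{t<k_j}\sigma_{t,h}^{-2}\phi_h^t\xi_t(g)\Big\|_{(\Lambda_h^{k_j})^{-1}}+2\sqrt d\Big).\tag{A.2}$$
Similarly, $|\hat r_{j,h}-r_h|\le\sqrt d\,w_{j,h}$.

For any reals $e_t$ we have $\|\sum_{t<k}\sigma_{t,h}^{-2}\phi_h^te_t\|^2_{(\Lambda_h^k)^{-1}}\le\sum_{t<k}e_t^2/\sigma_{t,h}^2$. So replacing $g$ by a function within $1/(\gamma T)$ of it changes the norm in (A.2) by at most 1. Hence (i) yields, on $\mathcal E$,
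$$|(\widehat{\mathbb P}_{j,h}-\mathbb P_h)g|\le\tfrac\gamma2w_{j,h}\quad\text{for }g\in\{V_{j,h+1},\ \check V_{j,h+1},\ V_{j,h+1}^2/(2H)\}.\tag{A.3}$$

**Step 3: optimism.** We show by backward induction on $h$ that $\check V_{j,h}\le V_h^*\le V_{j,h}$ for all $j$. This is trivial at $H+1$. Assume it at $h+1$. We will use the elementary bound
$$|\mathbb V_hf-\mathbb V_hg|\le3H\,\mathbb P_h(f-g)\qquad\text{if }0\le g\le f\le2H\text{ and }g\le H.\tag{A.4}$$

Let $t\in I_i$, and write $V=V_{i,h+1}$ and $\check V=\check V_{i,h+1}$. By (A.3), the estimated terms in the bracket of (4.2) have total error at most $(3H\gamma+2\gamma^3)u_{t,h}\le3\gamma^3u_{t,h}$. Therefore, at $(s_h^t,a_h^t)$,
$$0\le\sigma_{t,h}^2-H-\mathbb V_hV-2\gamma^2\mathbb P_h(V-\check V)\le7\gamma^3u_{t,h}.\tag{A.5}$$
Together with (A.4), this gives
$$\sigma_{t,h}^2\ge\mathbb V_hV_{h+1}^*+\gamma^2\mathbb P_h(V_{i,h+1}-V_{h+1}^*).$$
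In particular, the indicators in (ii) equal 1.

For any later epoch $j>i$, we have $V_{h+1}^*\le V_{j,h+1}\le V_{i,h+1}$. Hence
$$\mathbb V_h(V_{j,h+1}-V_{h+1}^*)\le2H\,\mathbb P_h(V_{i,h+1}-V_{h+1}^*)\le2H\sigma_{t,h}^2/\gamma^2.$$
If $f\in\mathcal N$ approximates $V_{j,h+1}$, then $\mathbb V_h(f-V^*_{h+1})\le4H\sigma_{t,h}^2/\gamma^2+2/\gamma^2$. So the indicators in (iii) equal 1 for this $f$ and all $t<k_j$.

Split $f=V_{h+1}^*+(f-V_{h+1}^*)$. Then (A.2), (ii) and (iii) give
$$|\hat r_{j,h}+\widehat{\mathbb P}_{j,h}V_{j,h+1}-r_h-\mathbb P_hV_{j,h+1}|\le(5\sqrt{d\iota}+6+3\sqrt d)\,w_{j,h}\le\beta w_{j,h}.$$
Let $\tilde Q_{j,h}$ be the second entry of the minimum in (4.1). We have shown
$$\beta w_{j,h}\le\tilde Q_{j,h}-r_h-\mathbb P_hV_{j,h+1}\le3\beta w_{j,h}.\tag{A.6}$$
Thus every $\tilde Q_{j,h}$ is at least $Q_h^*$, and so $Q_{j,h}\ge Q_h^*$. Also, (A.3) gives
$$-2\gamma w_{j,h}\le\check Q_{j,h}-r_h-\mathbb P_h\check V_{j,h+1}\le0,\tag{A.7}$$
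so $\check Q_{j,h}\le Q_h^*$. This completes the induction.

**Step 4: the margin.** We claim that
$$\min\{1,w_{j,h}\}\le Q_{j,h}-r_h-\mathbb P_hV_{j,h+1}\le3\beta w_{j,h}.\tag{A.8}$$
The upper bound follows from (A.6). For the lower bound, note that $Q_{j,h}$ is the minimum of $2(H-h+1)$ and the functions $\tilde Q_{i,h}$ with $i\le j$. The constant exceeds $r_h+\mathbb P_hV_{j,h+1}$ by at least 1. Each $\tilde Q_{i,h}$ exceeds it by at least $w_{j,h}$, by (A.6) and the inequalities $V_{i,h+1}\ge V_{j,h+1}$ and $w_{i,h}\ge w_{j,h}$.

Summing the upper bound in (A.8) along $\pi^{(j)}$ proves (a). Summing the lower bound along $\pi$, and using $V_{j,h}(s)\ge Q_{j,h}(s,\pi_h(s))$, proves (b).

In the same way, (A.7) and (A.8) give $V_{j,h}-\check V_{j,h}\le(3\beta+2\gamma)Y_{j,h}\le3\gamma Y_{j,h}$. By (A.4), (A.5) and (a),
$$\sigma_{k,h}^2\le H+\mathbb V_hV_{h+1}^{\pi^{(j)}}+(9H\beta+6\gamma^3)\mathbb P_hY_{j,h+1}+7\gamma^3u_{k,h}.$$
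Since $9H\beta\le\gamma^3$ and $Y_{j,h}(s_h^k)=u_{k,h}+[\mathbb P_hY_{j,h+1}](s_h^k,a_h^k)$, part (c) follows. ∎

### A.3 Proof of Lemma A.2

For (a), apply Lemma A.3 with $\delta'=\delta/8$ to $\mathbf 1\{k\in\mathcal K\}\sum_hu_{k,h}\in[0,H^2]$.

For (b), let $X_k\le9\gamma^3H^3$ be the sum over $h$ of the middle expression in Lemma A.1(c). By the law of total variance, the variance terms have conditional expected sum at most $H^2$. Also $\mathbb E[Y_{j,h}(s_h^k)|\mathcal F_k]\le\bar Y_k$. Hence
$$\mathbb E[X_k|\mathcal F_k]\le2H^2+7\gamma^3H\bar Y_k.$$
Apply Lemma A.3 with $\delta'=\delta/8$ to $\mathbf 1\{k\in\mathcal K\}X_k$. With (a), this gives on $\mathcal E$
$$S(\mathcal K)\le4H^2K+C\gamma^3H\big(W(\mathcal K)+H^2\iota\big).$$
Substituting into the hypothesis of (b) and solving for $W(\mathcal K)$ yields
$$W(\mathcal K)\le C\big(\sqrt{\kappa dH^3K}+\kappa dH^2\gamma^3\big).$$
By Lemma A.1(a) and part (a), the regret on $\mathcal K$ is at most $3\beta(2W(\mathcal K)+CH^2\iota)$. Inserting $\beta$ and $\gamma$ gives the claim. ∎

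## Appendix B. Proof of Theorem 5.1

Call an epoch *complete* if the test in Step 3 of Algorithm 2 ends it. The number of complete epochs bounds $N_{\rm switch}$. We first relate delayed widths to determinants.

**Lemma B.1.** Let $\mathcal T\subseteq I_j\times[H]$ be nonempty, and let $0\prec M_h\preceq\Lambda_h^{k_j}$ for all $h$. For each $(k,h)\in\mathcal T$, add $\sigma_{k,h}^{-2}\phi_h^k(\phi_h^k)^\top$ to $M_h$. Then $\sum_h\log\det M_h$ increases by at least
$$\mathrm{gain}(\mathcal T):=\log\Big(1+\frac{(\sum_{\mathcal T}u_{k,h})^2}{\sum_{\mathcal T}\sigma_{k,h}^2}\Big).$$

*Proof.* Use $\det(\mathbf I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, together with $\|\phi_h^k\|_{M_h^{-1}}\ge u_{k,h}$. The increase is then at least $\log(1+\sum_{\mathcal T}u_{k,h}^2/\sigma_{k,h}^2)$. Apply Cauchy–Schwarz. ∎

Every complete epoch has $\mathrm{gain}(I_j\times[H])\ge\log\eta$. By (A.1), there are always at most $dHL$ complete epochs. This proves the first claim of the theorem, and it shows that the lemmas of Appendix A apply to Algorithm 2.

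Call a complete epoch *early* if $\sum_{k\in I_j}u_{k,1}\ge W(I_j)/2$, and *late* otherwise.

In a late epoch, sort the numbers $\alpha_k=\sum_{h\ge2}u_{k,h}$, $k\in I_j$, as $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$. Their sum exceeds $W(I_j)/2$, and $\sum_{n\le K}1/n\le\ell$. So some integer $n_j$ satisfies
$$n_j\,\alpha_{(n_j)}\ge W(I_j)/(2\ell).\tag{B.1}$$
Fix such an $n_j$. The *core* of the epoch consists of the $n_j$ episodes with the largest $\alpha_k$. Define
$$R_q=(\eta\gamma^{12})^{2^q}\ \ (q\ge0),\qquad g_0=\log\eta,\qquad g_q=\tfrac14\log R_q\ \ (q\ge1).$$
The *level* of a late epoch is the least $q\ge0$ with $K/n_j\le R_q$.

The next lemma says that any half of the core carries a large gain.

**Lemma B.2.** On $\mathcal E$, let $j$ be a late epoch of level $q$, and let $I'$ be a subset of its core with $|I'|\ge n_j/2$. Then $\mathrm{gain}(I'\times\{2,\dots,H\})\ge g_q$.

The key lemma bounds the number of epochs on each level. Its first bound has no factor $\log T$.

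**Lemma B.3.** On $\mathcal E$ and the event of Lemma A.2 for $\mathcal K=[K]$, outside a further event of probability $\delta/4$, the following holds. For every $q\ge0$, the number of late epochs of level $q$ is at most
$$\frac{dH}{g_q}\min\{75\,d\log R_q,\ \log(1+T)\}.$$

**Proof of Theorem 5.1.** We work on the event of Lemma B.3, which has probability at least $1-\delta$.

*Regret.* One episode adds at most $H^2$ to $W$. So every epoch satisfies
$$W(I_j)\le4\ell\sqrt{\eta(S(I_j)+K/d)}+H^2.\tag{B.2}$$
Summing over at most $J$ epochs and using Cauchy–Schwarz,
$$W([K])\le4\ell\sqrt{\eta J\,(S([K])+JK/d)}+JH^2.$$
Thus Lemma A.2(b) applies with $\kappa=C\eta\iota^4$, which gives the regret bound.

*Switches.* An early epoch has $\mathrm{gain}(I_j\times\{1\})\ge\log\eta$. By (A.1) for $h=1$, there are at most $dL$ early epochs.

By Lemma B.3, level 0 contains at most $75dH\min\{d,L\}+900d^2H\log\gamma/\log\eta$ late epochs. For $q\ge1$ we have $g_q\ge2^{q-2}\log\eta$, so level $q$ contains at most $300dH\min\{d,2^{-q}L\}$. Finally,
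$$\sum_{q\ge0}\min\{d,2^{-q}L\}\le4d\log_2(1+L/d).$$
Indeed, the sum is $2L$ if $L\le d$, and at most $d\log_2(L/d)+3d$ otherwise. Since $\log\gamma=O(\log(dH\iota))$, the switching bound follows. ∎

### B.1 Proof of Lemma B.2

By (B.1) and the test that ended the epoch,
$$\sum_{k\in I'}\alpha_k\ge\frac{W(I_j)}{4\ell}\ge\sqrt{\eta(S(I_j)+K/d)}.$$
By Lemma A.1(c), $S(I')\le\min\{S(I_j),9\gamma^3H^3n_j\}$. Since $9dH^3\le\gamma^3$, the gain is at least $\log\max\{\eta,K/(\gamma^6n_j)\}$. This settles $q=0$.

For $q\ge1$ we have $K/n_j>R_{q-1}\ge\gamma^{12}$. Hence $K/(\gamma^6n_j)\ge R_{q-1}^{1/2}=R_q^{1/4}$. ∎

### B.2 Proof of Lemma B.3

The bound $dH\log(1+T)/g_q$ follows from Lemmas B.1 and B.2 and (A.1). If $R_q>K^{1/16}$, then $\log(1+T)\le\log K+\log(2H)\le17\log R_q$, and nothing more is needed. It remains to treat the levels with $R_q\le K^{1/16}$.

For each such $q$ and each $k_0\in[K]$, apply Lemma A.3 with $\delta'=\delta/(4K^2)$ to the sequence
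$$\mathbf 1\Big\{k\ge k_0\ \text{ and }\ \sum_{h\ge2}\min\{1,w_h^{k_0}(s_h^k,a_h^k)\}>R_q^7/\sqrt K\Big\},\qquad k\in[K].\tag{B.3}$$
There are at most $K^2$ such sequences, so the total failure probability is at most $\delta/4$.

Now fix $q$ and write $R=R_q$. We will split the late epochs of level $q$ into fewer than $5d$ segments, each containing at most $15dH\log R/g_q$ epochs. This proves the lemma.

**Step 1: inaccurate second-stage states.** Let $D_j=V_{j,2}-V_2^{\pi^{(j)}}$. By optimism, $D_j$ dominates both $V_{j,2}-V_2^*\ge0$ and $V_2^*-V_2^{\pi^{(j)}}\ge0$. By Lemmas A.1(a) and A.2(a), inequality (B.2), and $S(I_j)\le9\gamma^3H^3K$,
$$\sum_{k\in I_j}[\mathbb P_1D_j](s_1^k,a_1^k)\le3\beta\big(2W(I_j)+CH^2\iota\big)\le\gamma^5\sqrt{\eta K}\le R\sqrt K.\tag{B.4}$$
Define
$$Z_i=\{s:V_{i,2}(s)-V_2^*(s)>R^5/\sqrt K\},\qquad y_i=\mu_1(Z_i),\qquad x_j=\frac1K\sum_{k\in I_j}\phi_1^k.$$
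Then $\|x_j\|_2\le1$, $\|y_i\|_2\le\sqrt d$, and
$$\langle x_j,y_i\rangle=\frac1K\sum_{k\in I_j}\mathbb P_1(Z_i\,|\,s_1^k,a_1^k).$$
The sets $Z_i$ decrease with $i$, because $V_{i,2}$ does. Markov's inequality and (B.4) therefore give
$$0\le\langle x_j,y_i\rangle\le\langle x_j,y_j\rangle\le R^{-4}\qquad\text{for }j\le i.\tag{B.5}$$

Scan the late epochs of level $q$ in order. The first one is an *anchor*. A later epoch $j$ becomes an anchor if $\langle x_j,y_i\rangle>R^{-2}$, where $i$ is the most recent anchor. A *segment* consists of an anchor and the subsequent scanned epochs before the next anchor. Every epoch $j$ in the segment with anchor $i$ satisfies
$$\langle x_j,y_i\rangle\le R^{-2}.\tag{B.6}$$
For $j=i$ this follows from (B.5).

**Step 2: there are fewer than $5d$ segments.** This is a volume argument of the kind used by Jiang et al. (2017) and Du et al. (2021). Suppose that $i_1<\dots<i_{5d}$ are the first $5d$ anchors, and let
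$$A_p=d^{-1}R^{-8}\mathbf I+\sum_{p'\le p}x_{i_{p'}}x_{i_{p'}}^\top.$$
Note that $R\ge5d$. For $1\le p<5d$, (B.5) gives $\|y_{i_p}\|_{A_p}^2\le(p+1)R^{-8}\le R^{-7}$.

On the other hand, $\langle x_{i_{p+1}},y_{i_p}\rangle>R^{-2}$. By Cauchy–Schwarz, $\|x_{i_{p+1}}\|_{A_p^{-1}}^2\ge R^3$, and so $\det A_{p+1}\ge R^3\det A_p$. Bounding the last determinant through the trace, we obtain
$$R^{15d-3}\le\frac{\det A_{5d}}{\det A_0}\le(1+5dR^8)^d\le R^{10d}.$$
This is a contradiction.

**Step 3: few episodes meet a large anchor width.** Fix an epoch $j$ in the segment with anchor $i$. For $k\in I_j$, let
$$b_k=\sum_{h\ge2}\min\{1,w_{i,h}(s_h^k,a_h^k)\},\qquad X_k=\mathbf 1\{b_k>R^7/\sqrt K\}.$$
On $I_j$, this is the sequence (B.3) with $k_0=k_i$.

Apply Lemma A.1(b) to the *earlier* values $V_{i,2}$ and the *current* policy $\pi^{(j)}$. This gives
$$\mathbb E[b_k\,|\,\mathcal F_k,s_2^k]\le(V_{i,2}-V_2^{\pi^{(j)}})(s_2^k)\le(V_{i,2}-V_2^*)(s_2^k)+D_j(s_2^k).$$
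No conditioning on $\mathcal E$ is involved. The left side is a function of $w_{i,\cdot}$, $\pi^{(j)}$ and $s_2^k$, and on $\mathcal E$ the inequality holds for every value of $s_2^k$.

Treat the case $s_2^k\in Z_i$ separately, and use Markov's inequality otherwise. We get
$$\mathbb E[X_k|\mathcal F_k]\le\mathbb P_1(Z_i|s_1^k,a_1^k)+R^{-2}+\sqrt K\,R^{-7}[\mathbb P_1D_j](s_1^k,a_1^k).$$
By (B.4) and (B.6), the right sides sum over $I_j$ to at most $3KR^{-2}$. Lemma A.3 then gives
$$\sum_{k\in I_j}X_k\le6KR^{-2}+C\iota\le\frac K{2R}\le\frac{n_j}2.$$
The second inequality uses $R\ge\gamma^{12}$ and $K\ge R^{16}$. The third uses the definition of the level.

Let $I_j'$ be the set of core episodes with $X_k=0$. Then $|I_j'|\ge n_j/2$. Since $R^7/\sqrt K<1$, the truncation in $b_k$ is inactive on $I_j'$. Hence
$$\|\phi_h^k\|_{(\Lambda_h^{k_i})^{-1}}\le R^7/\sqrt K\qquad\text{for all }k\in I_j',\ h\ge2.\tag{B.7}$$

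**Step 4: each segment is short.** Start from $M_h=\Lambda_h^{k_i}$, and process the epochs $j$ of the segment in order. For epoch $j$, add only the samples in $I_j'\times\{2,\dots,H\}$, as in Lemma B.1.

Just before epoch $j$ is processed, we have $M_h\preceq\Lambda_h^{k_j}$. So by Lemmas B.1 and B.2, each epoch increases $\sum_h\log\det M_h$ by at least $g_q$.

In total, at most $K$ samples are added at each stage, each with weight at most 1. By (B.7), the final matrices satisfy $M_h\preceq(1+R^{14})\Lambda_h^{k_i}$. The total increase is therefore at most $15dH\log R$, and the segment contains at most $15dH\log R/g_q$ epochs. ∎

## Appendix C. Proofs of Theorem 5.2 and Corollary 5.3

Both lower bounds come from one construction.

**Lemma C.1.** Let $d\ge7$ and $H\ge2$. Let $G,m\ge1$ be integers with $M:=Gm\le K$, and put $\epsilon=1/(2G(2^m-1))$. Define $n$ in either of two ways:

1. $n=d-3$, with $G$ arbitrary;
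2. $n=(d-3-G)\lfloor H/2\rfloor$, provided $G\le(d-3)/2$.

Suppose an algorithm has $\mathbb E[N_{\rm switch}]\le B$ on every instance, and $p:=1-(B+M)/(nM)>0$. Then for some linear MDP and some fixed sequence of initial states,
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{p^2H}{32M^{3/2}}K^{1/2+\epsilon}.$$

**Proof of Theorem 5.2.** In case 1 of the lemma, take $G=\lfloor L\rfloor$ and $m=1$. Then $nM\ge dL/4$.

In case 2, take $G=\min\{\lfloor L\rfloor,\lfloor(d-3)/2\rfloor\}$ and $m=\lfloor\log_2(1+L/G)\rfloor\ge1$. If $G=\lfloor L\rfloor$, then $M\ge L/2$. Otherwise $d/4\le G\le d$ and $m\ge\frac12\log(1+L/d)$. Either way, $M\ge\frac d8\log(1+L/d)$. As $n\ge dH/12$, we get $nM\ge d^2H\log(1+L/d)/96$.

So one of the two cases has $nM\ge\Psi(L)/100$. In both cases $n\ge2$ and $M\le G(2^m-1)\le L$. With $B=\Psi(L)/400$, it follows that $p\ge1/4$ and $\epsilon\ge1/(2L)$. Apply Lemma C.1. ∎

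**Proof of Corollary 5.3.** Fix $L\ge1$ and $B\ge dL+C_0d^2H\log(1+L/d)+1$. Run Algorithm 2 with $\eta=(1+T)^{1/L}$ and $\delta=1/T$, freezing the policy after $B$ switches.

As $K\to\infty$, we have $\log(dH\iota)/\log\eta\to0$. So for large $K$, freezing has no effect on the event of Theorem 5.1. The regret never exceeds $T$, and $\min\{T,\eta d^6H^5\}\le\sqrt{\eta Td^6H^5}$. The expected regret is therefore $\tilde O(\sqrt{d^6H^5\eta T})$, which shows $\epsilon^*(B)\le1/(2L)$.

Taking $L=1/(2\epsilon)$ proves the upper bound in (a). As $B\to\infty$ we may take $L=(1-o(1))B/d$, which proves the upper bound in (b).

If $B\le\Psi(1/(4\epsilon))/400$, Theorem 5.2 gives $\epsilon^*(B)\ge2\epsilon$. Since $\Psi$ is concave and $\Psi(0)=0$, we have $\Psi(1/(4\epsilon))\ge\Psi(1/\epsilon)/4$. This proves the lower bound in (a).

For the lower bound in (b), use case 1 of Lemma C.1 with $m=1$ and $G=\lfloor B/(d-4)\rfloor+1$. Then $p>0$ does not depend on $K$, so $\epsilon^*(B)\ge1/(2G)$. ∎

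### C.1 Proof of Lemma C.1

**The MDPs.** In case 1, let $A=d-3$ and $H_0=1$. In case 2, let $A=d-3-G$ and $H_0=\lfloor H/2\rfloor$. In both cases $n=AH_0$.

The states are $G$ *gates* $x_1,\dots,x_G$ and two absorbing states $x_+,x_-$. The actions are $1,\dots,A$, together with a waiting action $0$ in case 2. Take an orthonormal basis of $\mathbb R^d$ consisting of $e_+,e_-,e_0,e_1,\dots,e_A$ and, in case 2, further vectors $f_1,\dots,f_G$.

For scales $z_g\in(0,1]$ chosen below, define
$$\phi(x_\pm,\cdot)=e_\pm,\qquad\phi(x_g,a)=(e_0+z_ge_a)/\sqrt2\quad(a\in[A]).$$
An instance is given by vectors $\nu_h\in\mathrm{span}(e_1,\dots,e_A)$ with $\|\nu_h\|_2\le1/4$, through
$$\mu_h(x_\pm)=e_\pm+e_0/\sqrt2\pm\sqrt2\,\nu_h,\qquad\theta_h=\mathbf 1\{h>H_0\}\,e_+.$$
In case 1, set $\mu_h(x_g)=0$. In case 2, set $\phi(x_g,0)=\mu_h(x_g)=f_g$.

Waiting keeps the agent at its gate. Action $a\in[A]$ moves it from $x_g$ to $x_\pm$ with probability $\frac12\pm z_g\langle e_a,\nu_h\rangle$. For $|f|\le1$, the quantity $\|\int f\,d\mu_h\|_2^2$ is at most $4.5$ in case 1 and $G+4.5$ in case 2. Both are at most $d$, so Definition 3.1 holds.

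Call a pair $(h,a)\in[H_0]\times[A]$ an *arm*. An episode *plays* this arm if it leaves its gate at stage $h$ by action $a$. From a given gate, a given policy plays at most one arm, and always the same one. Playing $(h,a)$ from $x_g$ has value $(H-H_0)(\frac12+z_g\langle e_a,\nu_h\rangle)$.

The *null instance* has $\nu_h=0$ for all $h$.

**The initial states.** Let $K_0=\lfloor K/M\rfloor$ and $\zeta=K_0^\epsilon$. For $g\in[G]$ and $0\le q\le m$, define
$$z_g=\zeta^{-(G-g)(2^m-1)},\qquad\tau_q=K_0\,\zeta^{-2(2^{m-q}-1)},\qquad F_{g,q}=\tau_qz_g^2.$$
Direct computation gives $1\le\tau_0\le\dots\le\tau_m=K_0$ and
$$F_{1,0}=1,\qquad F_{g+1,0}=F_{g,m},\qquad\frac{\tau_qz_g}{\sqrt{F_{g,q-1}}}=\frac{\tau_q}{\sqrt{\tau_{q-1}}}=K_0^{1/2+\epsilon}.\tag{C.1}$$
In particular, $F_{g,q}$ is nondecreasing in the lexicographic order.

The adversary presents $M$ *windows* $(g,q)\in[G]\times[m]$ in lexicographic order. Window $(g,q)$ consists of $\lceil\tau_q\rceil\le\min\{K_0,2\tau_q\}$ episodes starting at $x_g$. Any remaining episodes start at $x_-$.

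**A neglected arm.** A window containing $b$ switches plays at most $b+1$ arms. So under the null law $P_0$, the expected number of played (window, arm) pairs is at most $B+M$, out of $nM$. Hence there are a window $(g,q)$ and an arm $(h,a)$ such that the event
$$E=\{\text{arm }(h,a)\text{ is not played in window }(g,q)\}$$
has $P_0(E)\ge p$.

Let $F=F_{g,q-1}\ge1$ and $\Delta=p/(4\sqrt{MF})\le1/4$. The *alternative instance*, with law $P_1$, has $\nu_h=\Delta e_a$ and $\nu_{h'}=0$ for $h'\ne h$.

**Change of measure.** Let $P'$ be the law obtained by using the alternative instance before window $(g,q)$ and the null instance from then on. The two instances differ only in the outcome of arm $(h,a)$, so $P_1(E)=P'(E)$.

We have $\mathrm{KL}(\mathrm{Ber}(\frac12+x)\,\|\,\mathrm{Ber}(\frac12))\le4x^2$. The chain rule gives
$$\mathrm{KL}(P'\|P_0)\le\sum_{(g',q')\text{ before }(g,q)}2\tau_{q'}\cdot4z_{g'}^2\Delta^2\le8MF\Delta^2=p^2/2.$$
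By Pinsker's inequality, $P_1(E)\ge p-p/2=p/2$.

Under the alternative instance and on $E$, every episode of the window has value at most $(H-H_0)/2$. Its regret is thus at least $(H-H_0)z_g\Delta\ge Hz_g\Delta/2$. By (C.1),
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac p2\cdot\tau_q\cdot\frac{Hz_g\Delta}2=\frac{p^2H}{16\sqrt M}\,K_0^{1/2+\epsilon}.$$
Since $K_0\ge K/(2M)$ and $\frac12+\epsilon\le1$, the lemma follows. ∎
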